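# The cost of surplus factors in integrative survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative reduced-rank Cox regression fits $J$ populations jointly under a bound $r$ on the rank of the $p\times J$ coefficient matrix. When $r$ is the true rank $r_*$, every population is estimated at least as efficiently as in a separate analysis. When $r=p$, the two analyses coincide. We ask whether the ranks in between are safe, and show that they are not. The constraint is true and the estimator is root-$n$ consistent and asymptotically unbiased, yet one population can lose efficiency by an unbounded factor. If $r_*\ge1$ and $r_*+2\le r\le p-2$, the largest possible standardized asymptotic risk of a population is of order $(r-r_*)(p-r)\log J$, against $p$ for a separate analysis. Our upper and lower bounds agree within a factor of nine as $J\to\infty$. The cause is heterogeneity: if the populations' information matrices have relative condition numbers at most $\gamma$, the worst case is of exact order $\log\min(J,\gamma)$.

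**Keywords:** Cox proportional hazards model, integrative survival analysis, negative transfer, overspecified rank, reduced-rank regression.

## 1 Introduction

An investigator who contributes one cancer cohort to a pan-cancer analysis will want to know that this cohort's estimates are not made worse by the others. Molstad and Patra (2023) give such an assurance. They model the hazard in the $j$th of $J$ populations as

$$h_{*(j)}(t\mid x)=h_{*(j)0}(t)\exp(x^\top b_{*(j)}),\qquad j\in[J]=\{1,\dots,J\},\tag{1}$$

where $B_*=(b_{*(1)},\dots,b_{*(J)})\in\mathbb R^{p\times J}$ has rank $r_*$, and they maximize the partial likelihood over matrices of rank at most $r$. By their Theorem 2, when $r=r_*$ no column of the estimator has larger asymptotic covariance than the corresponding separate fit, however much the populations differ.

The true rank is rarely known. On the basis of simulations, their Web Appendix F.2 suggests that a slightly generous $r$ can replace tuning. It is natural to expect the assurance to survive this. The constraint remains true, and the assurance holds at both ends of the range $r_*\le r\le p$.

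In this article, we show that it can fail by an arbitrarily large factor in the interior of that range, and we find the order of the worst case. Five predictors, one true factor and two surplus factors suffice. The worst case also depends on the rank in an unexpected way: up to a constant, it is largest halfway between the true model and the unconstrained one.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a standard basis vector, and $P_N$ is the orthogonal projection onto a subspace $N$. The constants $c$, $C$ and those implied by $O(\cdot)$ are positive and depend only on $p$. We assume $1\le r_*<r<\min(p,J)$ and write

$$k=r-r_*,\qquad \ell=p-r,\qquad q=k+\ell,\qquad d=k\ell .$$

## 2 Methodology

### 2.1 Estimation criterion

Let $\mathcal L(B)$ be the sum of the $J$ partial log-likelihoods, which is concave. We study the estimator in the asymptotic theory of Molstad and Patra (2023). Thus $\widehat B_r$ maximizes $\mathcal L$ over matrices of rank at most $r$ in a large ball with $B_*$ in its interior. There is no sparsity constraint or ridge penalty.

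We adopt their assumptions (A1)–(A7). In brief, the populations are independent samples from (1) with bounded predictors, finite follow-up and positive definite information matrices $D_{*(j)}$. Their sample sizes satisfy $n_{(j)}/n\to\kappa_{(j)}>0$. Put $\Omega_j=\kappa_{(j)}D_{*(j)}$. We use only the following consequence (Hjort and Pollard, 2011; Molstad and Patra, 2023, Lemmas E.1 and E.2). For each $H=(h_1,\dots,h_J)$,

$$\mathcal L(B_*+H/\sqrt n)-\mathcal L(B_*)=\sum_{j=1}^J\Big(a_{nj}^\top h_j-\tfrac12h_j^\top\Omega_jh_j\Big)+o_p(1),\tag{2}$$

where the $a_{nj}$ converge jointly in law to independent $\mathrm N(0,\Omega_j)$ vectors.

We measure heterogeneity by

$$\Gamma=\max_{i,j}\frac{\text{largest eigenvalue of }\Omega_i^{-1}\Omega_j}{\text{smallest eigenvalue of }\Omega_i^{-1}\Omega_j}.$$

This index is unaffected by the sample sizes and by a common linear change of predictors. It equals one exactly when the information matrices are proportional.

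### 2.2 Related methods and analyses

Classical reduced-rank regression has a single design matrix. Anderson (1999) quantified its efficiency gain, and Anderson (2002) treated misspecified ranks. Holberg and Ditlevsen (2022) extended the latter analysis to cointegration. In these problems the estimator solves an eigenvalue problem, as happens here in the limit when $\Gamma=1$.

Surplus factors have also been studied in large panels. Moon and Weidner (2015) and Liao et al. (2026) give conditions under which they are harmless. Moon and Weidner (2015) and Barigozzi and Cho (2020) also describe losses relative to a fit with the correct number of factors. Our benchmark is much weaker, since we compare with making no use of the low rank at all.

In multi-task learning, Duan and Wang (2023), Tian et al. (2025) and Kim (2026) design penalties under which every task retains its single-task rate, up to logarithms. Their concern is that the tasks may be unrelated, whereas our shared structure holds exactly. Cai et al. (2026) obtain sharp subspace rates for known rank, and list unknown rank and task-dependent covariances among the remaining problems. Law et al. (2021) bound the total prediction error of rank-constrained least squares for arbitrary designs by covering a family of projections, a strategy that our upper bound shares. Finally, Efron and Morris (1972) emphasized that shrinkage can help an ensemble while harming a member. That harm comes from bias, and ours comes from variance.

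We know of no earlier result that determines the worst-case risk of an individual population under a true but slack rank constraint.

## 3 Asymptotic properties

Let $U_\perp$ and $V_\perp$ have orthonormal columns spanning the orthogonal complements of the column and row spaces of $B_*$. Choose square matrices $A_j$ with $A_j^\top A_j=\Omega_j$, and let $z_1,\dots,z_J$ be independent $\mathrm N(0,I_p)$ vectors. Define

$$\mathcal T=\{H:\operatorname{rank}(U_\perp^\top HV_\perp)\le k\},\qquad \widehat H=\underset{H\in\mathcal T}{\arg\min}\sum_{j=1}^J\|z_j-A_jh_j\|^2 .\tag{3}$$

The *risk* of population $j$ is $R_j=\mathbb E(\widehat h_j^\top\Omega_j\widehat h_j)$. The corresponding quantity for a separate analysis is $p$.

We begin with some standard facts. The limit in (i) is of the type introduced by Chernoff (1954) and Geyer (1994), and (iii) is essentially the classical case.

**Proposition 1.** *Under (A1)–(A7):*

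*(i) $\sqrt n(\widehat B_r-B_*)\xrightarrow{d}\widehat H$, and $\mathbb E\widehat H=0$;*

*(ii) $J^{-1}\sum_jR_j\le p$;*

*(iii) if $\Gamma=1$, then $\operatorname{Cov}(\widehat h_j)\preceq\Omega_j^{-1}$ for every $j$.*

Surplus factors therefore never harm the average population, and they harm no population when the information matrices are proportional. Our first theorem limits the harm in general.

**Theorem 1.** *Let $L=2+\log\min(J,\Gamma^{1/2})$. Under (A1)–(A7),*

$$\max_{j}R_j\le\tfrac12dL+C\sqrt L\qquad\text{and}\qquad\sum_{j=1}^J(R_j-p)_+\le2dL+C\log L .$$

The main result is that the logarithm is attained.

**Theorem 2.** *Suppose $k\ge2$ and $\ell\ge2$, and let $d_0=\lfloor k/2\rfloor\lfloor\ell/2\rfloor$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $p$, with the following property. For all sufficiently large $J$, there is a model (1) with $J$ populations of equal size that satisfies (A1)–(A7), has $\Gamma\le J^{C_\varepsilon}$, and has*

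$$\mathbb P\Big\{\widehat h_1^\top\Omega_1\widehat h_1\ge(1-\varepsilon)\tfrac12d_0\log J\Big\}\ge1-\varepsilon .$$

Let $R^*(J,\gamma)$ be the supremum of $R_1$ over models with at most $J$ populations and $\Gamma\le\gamma$, with $p$, $r$ and $r_*$ fixed. Combine Theorem 1 with Theorem 2, applied with $\lfloor\min(J,\gamma^{1/C_\varepsilon})\rfloor$ populations. Since $d_0\ge d/9$, we obtain the following.

**Corollary 1.** *If $r_*+2\le r\le p-2$, then $R^*(J,\gamma)\asymp\log\min(J,\gamma)$ once $\min(J,\gamma)$ is large enough. Moreover,*

$$\frac d{18}\le\frac{d_0}2\le\liminf_{J\to\infty}\frac{R^*(J,\infty)}{\log J}\le\limsup_{J\to\infty}\frac{R^*(J,\infty)}{\log J}\le\frac d2 .$$

We comment on the proof of Theorem 2 before interpreting it. Besides the harmed population, which we call the *target*, the model contains two main kinds of populations.

- The *guides* carry no signal. Their noise draws the surplus factors to a $d_0$-dimensional family of positions, and is nearly indifferent among the members of that family.
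- The *relays* carry signal. As the surplus factors move through the family, the relays take turns having high leverage on a true factor.

The likelihood selects the relays whose noise is most extreme, of size $\sqrt{2\log J}$. It fits part of that noise by tilting the true factor, and the target inherits the tilt. The main difficulty is to stop the surplus factors from fitting the noise directly, which would cost the target nothing. We arrange that this could happen only at a root of a $2\times2$ determinant that has no real roots on the family. This is where $k,\ell\ge2$ is used.

Since $\widehat H$ is centered, the loss is pure variance. Some linear combination of the target's coefficients has at least $R_1/p$ times the asymptotic variance it would have in a separate analysis. The loss also occurs with probability near one. Consequently, a confidence ellipsoid centered at the joint estimate, with the seemingly conservative covariance of the separate fit, can have asymptotic coverage arbitrarily close to zero.

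## 4 Discussion

Our results do not conflict with the simulations of Molstad and Patra (2023, Web Appendix F.2). Those use a common predictor covariance and aggregate performance over populations. By Proposition 1, average risk cannot reveal the loss. By Theorem 1, the loss is bounded when heterogeneity is bounded.

The example behind Theorem 2 is extreme. It needs a very large $J$, with $n\to\infty$ taken first, and we make no claim about the size of the effect in any particular dataset. It shows that a guarantee for each population cannot be free of both knowledge of the rank and control of heterogeneity. A safeguard in the spirit of Efron and Morris (1972) is to project each joint estimate onto the information ellipsoid of radius $a$ around the separate estimate. By the triangle inequality this caps the risk at $(\sqrt p+a)^2$, although the result need not have low rank.

Two questions remain open. We have not found the exact constant in Corollary 1, where the gap is a factor of four when $k$ and $\ell$ are even. Also, when $r=r_*+1$ or $r=p-1$, Theorem 1 applies but our construction does not, and we do not know whether the worst-case risk is bounded in $J$.

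## A Proof of Proposition 1

By concavity, (2) holds uniformly on compact sets, and the set of $H$ at which its left side is nonnegative is bounded in probability (Hjort and Pollard, 2011). Hence $H_n=\sqrt n(\widehat B_r-B_*)$ is tight, and the ball constraint is asymptotically inactive.

Choose orthonormal bases in which $B_*$ has an invertible upper left block $B_{11}$ of order $r_*$ and is zero elsewhere. Let $\Phi_n$ subtract

$$n^{-1/2}H_{21}(B_{11}+n^{-1/2}H_{11})^{-1}H_{12}$$

from the block $H_{22}$ of $H$. By the Schur complement formula, for bounded $H$ and large $n$, the matrix $B_*+H/\sqrt n$ has rank at most $r$ if and only if $\Phi_n(H)\in\mathcal T$. Both $\Phi_n$ and its inverse tend to the identity uniformly on compact sets. Therefore $\Phi_n(H_n)$ maximizes the quadratic in (2) over $\mathcal T$ up to $o_p(1)$.

Almost every point has a unique nearest point in a closed set, so $\widehat H$ is almost surely unique. The argmax theorem now gives the convergence in (i).

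Write $z=(z_j)_j$ and $AH=(A_jh_j)_j$ as vectors in $\mathbb R^{pJ}$. As $\mathcal T$ is a union of subspaces, $\|A\widehat H\|\le\|z\|$ and $\widehat H$ is odd in $z$. This gives (ii) and $\mathbb E\widehat H=0$.

If $\Gamma=1$, a common linear map and a rescaling of columns reduce the problem to $A_j=I_p$. Then $\widehat H$ is obtained from the matrix $(z_1,\dots,z_J)$ by replacing its lower right block with that block's best rank-$k$ approximation. The approximation is independent of the other blocks, and its law is invariant under left and right orthogonal transformations. Its covariance is thus a multiple of the identity. The multiple is at most one, since truncation reduces the Frobenius norm. This proves (iii). $\square$

## B Proof of Theorems 1 and 2

For an $\ell$-dimensional subspace $N$ of $\mathbb R^q$, let

$$\mathcal T_N=\{H:P_NU_\perp^\top HV_\perp=0\},\qquad\mathcal T^0_N=\{H:P_NU_\perp^\top H=0\}.$$

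Then $\mathcal T=\bigcup_N\mathcal T_N$ and $\mathcal T_N^0\subset\mathcal T_N$. The projection $\Pi^0_N=P_{A\mathcal T_N^0}$ is block diagonal across populations, and $\Pi_N=P_{A\mathcal T_N}-\Pi_N^0$ is an orthogonal projection of rank $\ell r_*$. For some data-dependent $\widehat N$,

$$A\widehat H=(\Pi^0_{\widehat N}+\Pi_{\widehat N})z.\tag{4}$$

The subspaces $N$ form a compact manifold of dimension $d$. We use the dense chart

$$N=\operatorname{col}(\bar Y),\qquad\bar Y=\begin{pmatrix}I_\ell\\Y\end{pmatrix},\qquad Y\in\mathbb R^{k\times\ell}.$$

### B.1 Proof of Theorem 1

Let $E_j$ project onto the coordinates of population $j$. Since $\Pi_N^0$ commutes with $E_j$, (4) gives

$$\|A_j\widehat h_j\|\le\|z_j\|+\sup_N\|E_j\Pi_N(I-E_j)z\|.$$

Lemma C.2 then yields $R_j^{1/2}\le\sqrt p+(dL/2+C\log L)^{1/2}$, which is the first bound.

The vector $E_j\Pi_N^0z$ lies in the range of $\Pi_N^0$, so it is orthogonal to $\Pi_Nz$ and hence to $E_j\Pi_Nz$. Thus $R_j-p\le\mathbb E\|E_j\Pi_{\widehat N}z\|^2$. Summing over $j$ and applying Lemma C.2 gives the second bound. $\square$

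### B.2 Proof of Theorem 2

**Reduction to a choice of matrices.** We will specify invertible $q\times q$ matrices $F_j$ and loadings $v_j\in[0,1]$. Set $b_{*(j)}=e_j$ and $F_j=I_q$ for $2\le j\le r_*$. Set $b_{*(j)}=v_je_1$ for all other $j$, with $v_1=1$. Then $B_*$ has rank $r_*$.

Take unit baseline hazards, censoring at time one and equal sample sizes. In population $j$ let

$$x=(x',\ \pi_j^{-1/2}F_j^{-1}x''),$$

where $(x',x'')$ is uniform on $\{\pm1\}^{r_*}\times\{\pm1\}^q$. Here $\pi_j$ is the probability of an observed event, which does not depend on the last $q$ predictors.

Because $x''$ is centered and independent of $x'$ and the survival time, $D_{*(j)}$ is block diagonal. Its first block has eigenvalues in $[c,C]$, and its second block is $F_j^{-1}F_j^{-\top}$. Assumptions (A1)–(A7) hold. The common factor $\kappa_{(j)}=1/J$ can be absorbed into $H$, since $\mathcal T$ is a cone.

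The first $r_*$ rows of $H$ are unconstrained in (3) and decouple from the rest. We discard them, so that from now on $z_j\in\mathbb R^q$ and $A_j=F_j^{-\top}$. Each of the populations $2,\dots,r_*$ has a factor of its own and is fitted exactly, so we discard these too. For the other populations, $H\in\mathcal T_N$ means that $h_j-v_j\Delta\in N^\perp$ for a common $\Delta\in\mathbb R^q$. Put

$$K_j=F_j\bar Y,\qquad P_j=P_{\operatorname{col}(K_j)},\qquad X_j=v_jK_j(K_j^\top K_j)^{-1},\qquad\delta=\bar Y^\top\Delta\in\mathbb R^\ell.$$

The orthogonal complement of $A_jN^\perp$ is $F_jN$. Hence, given $Y$ and $\Delta$, the residual of population $j$ is $P_jz_j-X_j\delta$. It follows that $\widehat N$ minimizes

$$T(Y)=\sum_jz_j^\top P_jz_j-Q(Y),\qquad Q(Y)=\max_\delta\sum_j\big(2z_j^\top X_j\delta-\|X_j\delta\|^2\big).\tag{5}$$

The function $T$ extends continuously to all $N$. If $\widehat\delta$ attains the maximum in (5), then

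$$Q(Y)=\sum_j\|X_j\widehat\delta\|^2\le\|\Pi_Nz\|^2,\tag{6}$$

where the last term refers to the full problem (3). The target's fitted value is the orthogonal sum $(I-P_1)z_1+X_1\widehat\delta$. It therefore suffices to bound $\|X_1\widehat\delta\|^2$ from below at the minimizer of $T$.

**The populations.** Let $k_0=\lfloor k/2\rfloor$ and $\ell_0=\lfloor\ell/2\rfloor$. Divide the upper left $2k_0\times2\ell_0$ part of $Y$ into $2\times2$ blocks $Y_{\beta\alpha}$, for $\beta\in[k_0]$ and $\alpha\in[\ell_0]$. Let $y_{\beta\alpha}$ be the upper left entry of $Y_{\beta\alpha}$, and let $\delta_\alpha\in\mathbb R^2$ be the $\alpha$th pair of coordinates of $\delta$.

Let $\mathcal F$ consist of the following $d-d_0$ linear forms in $Y$:

- every entry of $Y$ that is not on the diagonal of a block;
- the form $\frac12(1,1)Y_{\beta\alpha}(1,-1)^\top$ for each block.

Each $f\in\mathcal F$ equals $u^\top Yw$ for some unit vectors $u$ and $w$. Every row of $Y$ contains an entry that belongs to $\mathcal F$. The forms in $\mathcal F$ and the $y_{\beta\alpha}$ together are linear coordinates for $Y$. When all the forms vanish, $Y_{\beta\alpha}=y_{\beta\alpha}I_2$.

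Fix a large integer $S$. All statements below hold for $J$ sufficiently large in terms of $S$, and the constants do not depend on $S$. Put

$$\theta=J^{-3\ell},\quad\eta=\theta^{4S+10},\quad\omega=\eta^{5\ell},\quad\lambda=\sqrt{2\log J},\quad\epsilon_S=S^{-1/5},\quad J_0=\lceil S^{-1/2}\log^2J\rceil .$$

The matrices $\Xi$ below have entries in $[-1,1]$ and will be chosen shortly.

*Target.* Take $v_1=1$ and $F_1=\operatorname{diag}(I_\ell,\omega I_k)$.

*Guides.* For $f=u^\top Yw\in\mathcal F$, let $G_f$ be an orthogonal matrix with the following rows. The first $\ell-1$ are $(w_i^\top,0)$, where the $w_i$ form an orthonormal basis of $w^\perp$. Row $\ell$ is $(0,u^\top)$, and row $\ell+1$ is $(w^\top,0)$. For each $f\in\mathcal F$ and $s\in[S]$, take $J_0$ populations with $v_j=0$ and the common matrix

$$F_j=\operatorname{diag}(\omega^{-1}I_{\ell-1},\,1,\,\theta^{4s},\,\omega I_{k-1})\,(G_f+\eta\,\Xi_{fs}).$$

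*Relays.* For $m\in[M]$ let

$$\zeta_m=\begin{pmatrix}mJ&-1\\1&mJ\end{pmatrix}.$$

Let $G_{\alpha\beta m}$ map $(a,b)\in\mathbb R^\ell\times\mathbb R^k$ to $(b_\beta-\zeta_ma_\alpha,\ a_{-\alpha},\ a_\alpha,\ b_{-\beta})$. Here a subscript selects a pair of coordinates, and a negative subscript omits that pair. For each $(\alpha,\beta,m)$, take one population with $v_j=k_0^{-1/2}$ and

$$F_j=\operatorname{diag}(I_2,\,\omega^{-1}I_{\ell-2},\,\omega I_k)\,(G_{\alpha\beta m}+\eta^4\,\Xi_{\alpha\beta m}).$$

Choose $M$ as large as the total of $J$ populations allows, so that $M\sim J/d_0$. Fewer than $d_0$ populations are left over, and we give them $v_j=0$ and $F_j=I_q$. Since $\|G_{\alpha\beta m}^{\pm1}\|\le CJ^2$, every $F_j$ is invertible and $\Gamma\le J^{CS}$.

**Choice of the perturbations.** By a *design* we mean a pair $(f,s)$ or a triple $(\alpha,\beta,m)$. Each design has a matrix $G+\eta_0\Xi$, with $\eta_0\in\{\eta,\eta^4\}$. For a set $I\subset[q]$ of size $\ell$, let $\mu_I(Y,\Xi)$ be the minor of $(G+\eta_0\Xi)\bar Y$ on the rows $I$. Let $\sigma_I(Y)^2$ be the mean of $\mu_I^2$ when $\Xi$ is uniform on $[-1,1]^{q\times q}$. Put $\rho(Y)=\det(\bar Y^\top\bar Y)^{1/2}$.

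As a polynomial in $\Xi$, the minor $\mu_I$ has degree $\ell$. Its top-degree part is $\eta_0^\ell\det(\Xi_{I,\cdot}\bar Y)$, which has mean square $\ell!\,3^{-\ell}\eta_0^{2\ell}\rho^2$. All norms on polynomials of degree at most $\ell$ in $q^2$ variables are equivalent. So, for $\Xi$ in any bounded set depending only on $p$,

$$\sigma_I\ge c\,\eta_0^\ell\rho,\qquad|\mu_I|\le C\sigma_I,\qquad|\mu_I|\le C\|G\|^\ell\rho.\tag{7}$$

Call a design *regular at $Y$* if $|\mu_I|>\theta\sigma_I$ for all $I$. By Lemma C.3, we can fix the matrices $\Xi$ so that at every $Y$, at most $2d$ designs are irregular.

Let $I_0=[\ell]$ and $I_1=[\ell-1]\cup\{\ell+1\}$. For the guides associated with $f$, the ratio $\chi_f(Y)=\sigma_{I_0}(Y)/\sigma_{I_1}(Y)$ does not depend on $s$. Define

$$\tau_f(Y)=\#\{s\in[S]:\chi_f(Y)\le\theta^{4s+2}\}.$$

Call $Y$ *aligned* if $\|Y\|\le1/\eta$ and $|f(Y)|\le\theta$ for all $f\in\mathcal F$. By Lemma C.4(a) and (b),

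$$\tau_f(Y)\ge1\text{ for all }f\in\mathcal F\quad\Longrightarrow\quad Y\text{ is aligned}.\tag{8}$$

**A likely event.** Let $W_{fs}=J_0^{-1/2}\sum_j(z_jz_j^\top-I_q)$, where the sum is over the guides with design $(f,s)$. Let

$$Z_f(t)=\sum_{s\le t}\big\{(W_{fs})_{\ell,\ell}-(W_{fs})_{\ell+1,\ell+1}\big\},\qquad Z_f(0)=0,$$

and let $t_f$ maximize $Z_f$ over $[S]$. Define $\mathcal A$ to be the event on which the following hold.

1. For all $f$ and $s$, $\|W_{fs}\|\le\log S$ and $Z_f(t_f)\ge S^{3/8}$.
2. We have $\sup_YQ(Y)\le3d\log J$ and $\max_j\|z_j\|^2\le3\log J$. For the target and the leftover populations, $\|z_j\|\le\epsilon_S\lambda$.
3. For every relay, the first two coordinates of $z_j$ have joint norm at most $(1+\epsilon_S)\lambda$. For each $(\alpha,\beta)$, some relay $(\alpha,\beta,m_{\alpha\beta})$ has first coordinate at least $(1-\epsilon_S)\lambda$.

For fixed $S$, conditions 2 and 3 hold with probability tending to one, by Gaussian tail bounds, (6) and Lemma C.2. As $J\to\infty$, the $W_{fs}$ converge to independent Gaussian matrices, and each $Z_f$ converges to a random walk with $\mathrm N(0,4)$ steps. By Donsker's theorem, the maximum of this walk divided by $\sqrt S$ has an almost surely positive limit in law. Together with a union bound for the $W_{fs}$, this gives

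$$\lim_{S\to\infty}\liminf_{J\to\infty}\mathbb P(\mathcal A)=1.\tag{9}$$

We will prove that four statements hold on $\mathcal A$. In them, $T_1$ and $T_2$ do not depend on $Y$.

**(R1)** For every $Y$, the guides contribute $T_1-\sqrt{J_0}\sum_fZ_f\{\tau_f(Y)\}+O(\epsilon_S\lambda^2)$ to $\sum_jz_j^\top P_jz_j$.

**(R2)** The other populations contribute $T_2+O(\lambda^2)$ for every $Y$, and $T_2+O(\epsilon_S\lambda^2)$ for aligned $Y$.

**(R3)** There is an aligned $Y^\circ$ with $\tau_f(Y^\circ)=t_f$ for all $f$ and $Q(Y^\circ)\ge(d_0/2-C\epsilon_S)\lambda^2$.

**(R4)** If $Y$ is aligned and $Q(Y)\ge\{d_0/2-O(\epsilon_S)\}\lambda^2$, then $\|X_1\widehat\delta\|^2\ge\{d_0/4-O(\epsilon_S^{1/2})\}\lambda^2$.

These statements imply the theorem. If $\tau_f(Y)=0$ for some $f$, then (R1)–(R3) and conditions 1 and 2 give

$$T(Y)-T(Y^\circ)\ge\sqrt{J_0}\,S^{3/8}-C\log J\ge(S^{1/8}-C)\log J\ge1$$

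for large $S$. By (8), this covers every $Y$ that is not aligned. By continuity it also covers every $N$ outside the chart, since such an $N$ is a limit of points with $\|Y\|\to\infty$. The minimizer $\widehat Y$ is therefore aligned.

Next, $T(\widehat Y)\le T(Y^\circ)$, and each $t_f$ maximizes $Z_f$. So (R1) and (R2) give $Q(\widehat Y)\ge Q(Y^\circ)-C\epsilon_S\lambda^2$. By (R3) and (R4),

$$\widehat h_1^\top\Omega_1\widehat h_1\ge(d_0/2-C\epsilon_S^{1/2})\log J$$

on $\mathcal A$. In view of (9), it remains only to take $S$ large in terms of $\varepsilon$.

**Proof of (R1).** Let $E_I$ project $\mathbb R^q$ onto the coordinates in $I$. We use the following fact about a $q\times\ell$ matrix $K$ of full column rank. If every other maximal minor of $K$ is at most $a$ times the minor on the rows $I$ in absolute value, then

$$\|P_{\operatorname{col}(K)}-E_I\|\le Ca.\tag{10}$$

Indeed, $KK_{I,\cdot}^{-1}$ is the identity on the rows $I$, and by Cramer's rule its other entries are at most $a$ in absolute value.

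Consider a regular design $(f,s)$, and divide all maximal minors of $K_j$ by $\omega^{-(\ell-1)}$. The minors on $I_0$ and $I_1$ become $\mu_{I_0}$ and $\theta^{4s}\mu_{I_1}$. By (7) and regularity, both have magnitude at least $c\,\theta^{4S+1}\eta^\ell\rho$. All other minors have magnitude at most $C\omega\rho$, which is smaller by a factor $O(\theta)$. Moreover,

$$c\,\theta^{1-4s}\chi_f\le\frac{|\mu_{I_0}|}{\theta^{4s}|\mu_{I_1}|}\le C\,\theta^{-1-4s}\chi_f .$$

If $s\le\tau_f$, then $\chi_f\le\theta^{4s+2}$, and (10) gives $P_j=E_{I_1}+O(\theta)$. If $s\ge\tau_f+2$, then $\chi_f>\theta^{4s-2}$, and $P_j=E_{I_0}+O(\theta)$.

Because $P_j$ and $E_{I_0}$ have equal traces, the guides with design $(f,s)$ satisfy

$$\sum_jz_j^\top(P_j-E_{I_0})z_j=\sqrt{J_0}\operatorname{tr}\{(P_j-E_{I_0})W_{fs}\},$$

where $P_j$ on the right is their common projection. At most $3d$ designs are irregular or have $s=\tau_f+1$. Summing over designs therefore gives (R1), with an error of at most $C(1+S\theta)\sqrt{J_0}\log S\le C\epsilon_S\lambda^2$.

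**Proof of (R2).** The target and the leftover populations contribute $O(\epsilon_S^2\lambda^2)$. For a regular relay, (7) shows that each other maximal minor of $K_j$ is at most

$$C\omega J^{2\ell}/(\theta\eta^{4\ell})\le C\eta$$

times the minor on $I_0$. Hence $P_j=E_{I_0}+O(\eta)$. Replacing $P_j$ by $E_{I_0}$ changes the total by $O(J\eta\lambda^2)$ for the regular relays, and by $O(\lambda^2)$ for the at most $2d$ irregular ones. This proves the first claim.

Now let $Y$ be aligned, so that $Y_{\beta\alpha}=y_{\beta\alpha}I_2+O(\theta)$, and consider any relay, regular or not. For real $y$, the matrix $yI_2-\zeta_m$ is a rotation multiplied by $\{(y-mJ)^2+1\}^{1/2}\ge1$. With the columns of pair $\alpha$ listed first, the top $\ell$ rows of $G_{\alpha\beta m}\bar Y$ form

$$\Theta=\begin{pmatrix}Y_{\beta\alpha}-\zeta_m&*\\0&I_{\ell-2}\end{pmatrix},\qquad\|\Theta^{-1}\|\le C/\eta .$$

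The perturbation changes this to $\widetilde\Theta=\Theta+O(\eta^3)$, so $\widetilde\Theta^{-1}=\Theta^{-1}+O(\eta)$. With $\Lambda=\operatorname{diag}(I_2,\omega^{-1}I_{\ell-2})$, we can write

$$K_j=\begin{pmatrix}I_\ell\\\Psi\end{pmatrix}\Lambda\widetilde\Theta,\qquad X_j=k_0^{-1/2}\begin{pmatrix}I_\ell\\\Psi\end{pmatrix}(I_\ell+\Psi^\top\Psi)^{-1}\Lambda^{-1}\widetilde\Theta^{-\top},$$

where $\|\Psi\|\le C\omega/\eta^2\le\eta$. Thus $P_j=E_{I_0}+O(\eta)$ for every relay, which proves the second claim.

The same calculation shows that, for aligned $Y$,

$$X_j\delta=k_0^{-1/2}\begin{pmatrix}(y_{\beta\alpha}I_2-\zeta_m)^{-\top}\delta_\alpha\\0\end{pmatrix}+O(\theta\|\delta\|),\qquad X_1\delta=\begin{pmatrix}\delta\\0\end{pmatrix}+O(\theta\|\delta\|).\tag{11}$$

For each $(\alpha,\beta)$, call one relay with $mJ$ nearest to $y_{\beta\alpha}$ *active*. By (11), the norms $\|X_j\|$ of all inactive relays sum to $O(J^{-1}\log J)$. So when $\|\delta\|=O(\lambda)$, the inactive relays contribute $o(1)$ to the sum defining $Q$.

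**Proof of (R3).** Define $Y^\circ$ by the coordinates $y_{\beta\alpha}=m_{\alpha\beta}J$ and $f(Y^\circ)=\theta^{4t_f+4}$. Then $\|Y^\circ\|\le CJ^2$, and $Y^\circ$ is aligned. Lemma C.4(c) gives $\chi_f(Y^\circ)=\theta^{4t_f+4}\{1+o(1)\}$, so $\tau_f(Y^\circ)=t_f$.

Take $\delta_\alpha=\frac12k_0^{1/2}\lambda e_2$ for every $\alpha$, and set any remaining coordinate of $\delta$ to zero. By (11), each active relay has $X_j\delta=\frac12\lambda e_1+o(1/\lambda)$. By condition 3, it contributes at least $(3/4-\epsilon_S)\lambda^2-o(1)$ to the sum defining $Q$. The target contributes $-d_0\lambda^2/4+O(\epsilon_S\lambda^2)$. Adding the $d_0$ active relays and the target proves (R3).

**Proof of (R4).** By (6), (11) and condition 2, $\|\widehat\delta\|\le C\lambda$. Let $\xi_{\alpha\beta}$ be the norm of the leading term in (11) for the active relay of $(\alpha,\beta)$, evaluated at $\widehat\delta$. Then $\xi_{\alpha\beta}^2\le\|\widehat\delta_\alpha\|^2/k_0$, and hence $\sum_{\alpha,\beta}\xi_{\alpha\beta}^2\le\|\widehat\delta\|^2$. Conditions 2 and 3 give

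$$\begin{aligned}Q(Y)&\le\sum_{\alpha,\beta}(2\lambda\xi_{\alpha\beta}-\xi_{\alpha\beta}^2)-\|\widehat\delta\|^2+C\epsilon_S\lambda^2\\&\le\frac{d_0\lambda^2}2-2\sum_{\alpha,\beta}\Big(\xi_{\alpha\beta}-\frac\lambda2\Big)^2+C\epsilon_S\lambda^2 .\end{aligned}$$

The assumed lower bound on $Q(Y)$ forces $\xi_{\alpha\beta}=\{1/2+O(\epsilon_S^{1/2})\}\lambda$ for all $(\alpha,\beta)$. Thus $\|\widehat\delta\|^2\ge\{d_0/4-O(\epsilon_S^{1/2})\}\lambda^2$, and (11) completes the proof. $\square$

## C Auxiliary lemmas

We use two published results.

**(W)** A family of $t\ge d$ real polynomials of degree at most $D$ in $d$ variables realizes at most $(8eDt/d)^d$ sign vectors in $\{-1,0,1\}^t$ (Warren, 1968; Pollack and Roy, 1993).

**(CW)** If $\mu$ is a nonzero polynomial of degree at most $\ell$ and $\Xi$ is uniform on a convex body, then $\mathbb P\{|\mu(\Xi)|\le\theta(\mathbb E\mu^2)^{1/2}\}\le C\theta^{1/\ell}$ for all $\theta>0$, where $C$ depends only on $\ell$ (Carbery and Wright, 2001).

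The first lemma adapts the random separation argument of Dudley (1978).

**Lemma C.1.** *For $0<\varepsilon\le1$, the $\varepsilon$-covering number $\mathcal N(\varepsilon)$ of $\{\Pi_N\}$ in Frobenius norm satisfies $\log\mathcal N(\varepsilon)\le dL+C\log(L/\varepsilon)$.*

*Proof.* We give one bound in terms of $J$ and one in terms of $\Gamma$.

Suppose that $\nu\ge2$ of the projections are pairwise more than $\varepsilon$ apart. By continuity, we may assume that they come from the chart. The orthogonal complements of $A\mathcal T_N$ and $A\mathcal T_N^0$ each have a basis of at most $\ell J$ vectors that are affine in $Y$. So $\Pi_N$ is a matrix of polynomials in $Y$ of degree at most $4\ell J$, divided by a positive polynomial.

All the $\Pi_N$ have Frobenius norm $\sqrt{\ell r_*}$. For a standard Gaussian matrix $G$, the sign of $\operatorname{tr}(G\Pi_N)$ therefore separates any two of our $\nu$ projections with probability at least $\varepsilon/(\pi\sqrt{\ell r_*})$. By a union bound, some collection of at most $C\varepsilon^{-1}\log\nu$ matrices $G$ separates all pairs. By (W),

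$$\nu\le(CJ\varepsilon^{-1}\log\nu)^d .$$

This implies $\log\nu\le C\log(J/\varepsilon)$. Substituting back gives $\log\nu\le d\log J+C\log\{(2+\log J)/\varepsilon\}$.

For the second bound, a common linear map and a rescaling of columns leave the family $\{\Pi_N\}$ unchanged. We may thus assume $I_p\preceq\Omega_j\preceq\Gamma I_p$. For subspaces $\mathcal V$ and $\mathcal V'$ of equal dimension,

$$\|P_{A\mathcal V}-P_{A\mathcal V'}\|=\sup_{0\ne H\in\mathcal V}\frac{\operatorname{dist}(AH,A\mathcal V')}{\|AH\|}\le\Gamma^{1/2}\|P_{\mathcal V}-P_{\mathcal V'}\|.$$

Since $\Pi_N$ has bounded rank, it follows that $\|\Pi_N-\Pi_{N'}\|_F\le C\Gamma^{1/2}\|P_N-P_{N'}\|$. The $P_N$ form a compact smooth manifold of dimension $d$, so $\mathcal N(\varepsilon)\le(C\Gamma^{1/2}/\varepsilon)^d$. $\square$

**Lemma C.2.** *We have*

$$\mathbb E\sup_N\|\Pi_Nz\|^2\le2dL+C\log L,\qquad\mathbb E\sup_N\|E_j\Pi_N(I-E_j)z\|^2\le\tfrac12dL+C\log L .$$

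*Moreover, $\mathbb P(\sup_N\|\Pi_Nz\|^2>3d\log J)\to0$ as $J\to\infty$, uniformly over models.*

*Proof.* Each supremum of norms has the form $\sup_{w\in\mathcal S}w^\top z$. The set $\mathcal S$ is the union over $N$ of the images of the unit ball under $\Pi_N$ in the first case, and under $(I-E_j)\Pi_NE_j$ in the second. These images have bounded dimension, so $\mathcal S$ obeys the covering bound of Lemma C.1 with a larger $C$.

The set $\mathcal S$ has radius at most $\sigma$, where $\sigma=1$ in the first case. In the second case $\sigma=1/2$, because

$$(I-E_j)\Pi_NE_j=(I-E_j)(\Pi_N-I/2)E_j .$$

Apply the Gaussian maximal inequality on a $(1/L)$-net, and Dudley's entropy bound to the remainders. This gives

$$\mathbb E\sup_{w\in\mathcal S}w^\top z\le\sigma\sqrt{2dL+C\log L}+C\int_0^{1/L}\sqrt{L+\log(L/\varepsilon)}\,d\varepsilon .$$

The integral is $O(L^{-1/2})$. The supremum is a $1$-Lipschitz function of $z$, so it has variance at most one and Gaussian concentration about its mean. All three claims follow. $\square$

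The next proof is a double sampling argument of the kind used by Haussler and Welzl (1987).

**Lemma C.3.** *For large $J$, the matrices $\Xi$ can be chosen so that at most $2d$ designs are irregular at each $Y$.*

*Proof.* There are at most $J$ designs. For each, draw $J$ independent uniform copies of $\Xi$, and call the first copy the original. By (CW), a given copy is irregular at a given $Y$ with probability at most $CJ^{-3}$.

Let $\mathcal E$ be the event that more than $2d$ originals are irregular at some $Y$. Let $\mathcal E'$ be the event that, at some $Y$, more than $2d$ originals are irregular and no other copy is. Given originals for which $\mathcal E$ occurs, fix a witnessing $Y$. A union bound shows that all other copies are regular there with probability at least $1-C/J$. Hence $\mathbb P(\mathcal E)\le2\mathbb P(\mathcal E')$.

Now condition on the unordered collection of copies of each design. The set of irregular copies at $Y$ is determined by the signs of at most $CJ^2$ polynomials $\mu_I^2-\theta^2\sigma_I^2$, each of degree at most $2\ell$ in $Y$. By (W), this set takes at most $CJ^{2d}$ values. A fixed set of more than $2d$ copies consists entirely of originals with probability at most $J^{-2d-1}$. So $\mathbb P(\mathcal E')\le C/J$, and $\mathbb P(\mathcal E)<1$. $\square$

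**Lemma C.4.** *For large $J$:*

*(a) if $\|Y\|\le1/\eta$, then $|f(Y)|\le C\chi_f(Y)$ for every $f\in\mathcal F$;*

*(b) if $\|Y\|>1/\eta$, then $\chi_f(Y)\ge c$ for some $f\in\mathcal F$;*

*(c) if $\|Y\|=O(J^2)$, then $\chi_f(Y)=|f(Y)|+O(\theta^{4S+9})$ for every $f\in\mathcal F$.*

*Proof.* At $\Xi=0$, we have $|\mu_{I_0}|=|f(Y)|$ and $|\mu_{I_1}|=1$.

For (a), the minor $\mu_{I_1}$ is the determinant of an orthogonal matrix plus $\eta\,\Xi_{I_1,\cdot}\bar Y$. This matrix has bounded entries, so $\sigma_{I_1}\le C$. Also $|f(Y)|\le C\sigma_{I_0}$ by (7).

For (c), each row of $G_f\bar Y$ is perturbed by $O(\eta J^2)$. Among the first $\ell+1$ rows, row $\ell$ is $O(J^2)$ and the others have norm one. Thus $|\mu_{I_0}|=|f(Y)|+O(\eta J^4)$ and $|\mu_{I_1}|=1+O(\eta J^2)$, uniformly in $\Xi$. The claim follows because $J^4\le1/\theta$.

For (b), $\operatorname{col}(\bar Y)$ contains a unit vector $y=(y',y'')\in\mathbb R^\ell\times\mathbb R^k$ with $\|y'\|\le\eta$. Choose an index at which $y''$ has magnitude at least $c$, and choose $f\in\mathcal F$ to be an entry in that row of $Y$. For any $\Xi$ in the cube, let $g_1,\dots,g_q$ be the rows of $G_f+\eta\Xi$. Then $|g_\ell y|\ge c$, while $|g_iy|\le C\eta$ for all other $i\le\ell+1$.

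The square matrix with rows $(g_i\bar Y,\ g_iy)$, $i\le\ell+1$, is singular because $y\in\operatorname{col}(\bar Y)$. Expanding its determinant along the last column gives

$$|\mu_{I_1}|\le C\eta\Big(|\mu_{I_0}|+\sum_{i<\ell}|\mu_{[\ell+1]\setminus\{i\}}|\Big).$$

For $i<\ell$, adding $g_{\ell+1}$ to row $i$ of $\Xi$ changes $\mu_{I_0}$ by $\pm\eta\,\mu_{[\ell+1]\setminus\{i\}}$. The modified $\Xi$ remains in a bounded set, so (7) gives $\eta|\mu_{[\ell+1]\setminus\{i\}}|\le C\sigma_{I_0}$. Therefore $|\mu_{I_1}|\le C\sigma_{I_0}$ throughout the cube, and $\chi_f(Y)\ge c$. $\square$

## References

Anderson, T. W. (1999). Asymptotic distribution of the reduced rank regression estimator under general conditions. *Annals of Statistics*, 27:1141–1154.

Anderson, T. W. (2002). Specification and misspecification in reduced rank regression. *Sankhyā A*, 64:193–205.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. arXiv:1811.00306.

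Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*, 51.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929.

Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *Journal of the American Statistical Association*, 67:130–139.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics*, 22:1993–2010.

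Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151.

Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Holberg, C. and Ditlevsen, S. (2022). Weighted reduced rank estimators under cointegration rank uncertainty. arXiv:2208.04779.

Kim, S.-J. (2026). Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126.

Law, M., Ritov, Y., Zhang, R., and Zhu, Z. (2021). Rank-constrained least-squares: Prediction and inference. Preprint.

Liao, Y., Tong, X., Wang, W., and Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Molstad, A. J. and Patra, R. K. (2023). Dimension reduction for integrative survival analysis (with Supporting Information). *Biometrics*, 79. arXiv:2108.02143.

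Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83:1543–1579.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316:573–577.

Tian, Y., Gu, Y., and Feng, Y. (2025). Learning from similar linear representations: Adaptivity, minimaxity, and robustness. arXiv:2303.17765.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.
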